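# Infinite-Horizon Lot Sizing with Constant Demand and 31 Price Breaks Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study single-item lot sizing with piecewise concave production costs when the demand, the production cost function and the linear holding cost are the same in every period and backlogging is not allowed. With a fixed number of breakpoints, the problem is known to be solvable in time polynomial in the number of periods. We show that for the long-run average cost, or for a horizon written in binary, it is PSPACE-complete to decide whether ordering exactly the demand in every period is optimal. This holds for an all-units discount with 31 price breaks and no setup cost, and also for the modified all-units discount, which is continuous and nondecreasing. Consequently, optimal ordering cycles cannot always be described by polynomial-size circuits unless PSPACE $=\Sigma_2^p$. The construction also shows that one-player lower-bounded average-energy games with binary weights and thresholds are PSPACE-complete. The hardness relies on large numbers and high precision: the average-cost problem has a pseudo-polynomial algorithm, and for modified all-units discounts we give a fully polynomial approximation scheme.

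**Keywords:** lot sizing; piecewise concave production cost; quantity discounts; economic order quantity; computational complexity.

## 1 Introduction

A buyer who orders an item periodically weighs the savings from large orders against the cost of keeping stock. Quantity discounts, minimum order quantities and a choice among suppliers all lead to an ordering or production cost that is concave between consecutive breakpoints $0=b^0<b^1<\dots<b^m<b^{m+1}=\infty$. Koca et al. (2014) call the resulting lot-sizing problem LS-PC. We study its *stationary* case, abbreviated SLS, in which every period has the same demand $d$, the same cost function $p$ and the same unit holding cost $h$.

Two cost functions are of particular interest. Given unit prices $\rho_0>\rho_1>\dots>\rho_m>0$, the *all-units discount* and the *modified all-units discount* with $m$ price breaks are

$$p^A(x)=\rho_i x\quad\text{for } b^i\le x<b^{i+1},\qquad\qquad p^M(x)=\min_{x'\ge x}p^A(x').$$

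Under $p^M$, the buyer may pay for a larger quantity than is delivered. This function is continuous and nondecreasing. Both functions are concave on each $[b^i,b^{i+1}]$.

Federgruen and Lee (1990) solve the $n$-period problem with one price break in polynomial time. Chan et al. (2002) show that modified all-units discounts make it NP-hard if the cost functions change over time or the number of breakpoints is unbounded. Koca et al. (2014) treat the remaining case with an $O(n^{2m+3})$ algorithm for $m$ time-invariant breakpoints. Ou (2017) obtains $O(n^{m+2}\log n)$ for piecewise linear costs, and Papadopoulos (2026) obtains $O(n^{m+2})$ expected time for piecewise concave costs. Mehiri et al. (2026) identify further polynomial cases through the additive structure of the production bounds.

These algorithms process the periods one at a time. Their running time is therefore exponential in the size of a stationary instance whose horizon is written in binary, and they do not say what to do when operations continue indefinitely. Under continuous review, the stationary model is the economic order quantity model, which is solved for all-units discounts by comparing $O(m)$ candidate quantities (Hadley and Whitin, 1963). Under periodic review, an order may leave a remainder that affects later orders. One might still expect a fixed number of breakpoints to give an optimal cycle with a simple description. We are not aware of an earlier hardness result for this model.

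In this paper, we show that SLS can simulate any polynomial-space computation. Deciding whether the *lot-for-lot* plan, which orders $d$ in every period, is optimal is PSPACE-complete for both $p^A$ and $p^M$ with 31 price breaks. The result holds for the long-run average cost and for a finite horizon written in binary. Thus, unless P = PSPACE, the polynomial dependence on $n$ in the algorithms above cannot be reduced to a polynomial dependence on $\log n$, even when no data vary over time. Our instances contain exponentially large numbers and closely spaced price breaks. We make no claim about the difficulty of typical price lists.

Other hardness results for stationary and periodic planning use a growing number of items, tasks or constraints. Examples are the periodic problems of Orlin (1981), joint replenishment (Cohen-Hillel and Yedidsion, 2018) and pinwheel scheduling (Fotakis et al., 2026). The closest model is the one-player average-energy game, in which a counter is updated along the edges of a graph and its average value is minimized. With both a lower and an upper bound on the counter, this problem is PSPACE-complete (Bouyer et al., 2018, building on Fearnley and Jurdziński, 2015). With only a lower bound, Bouyer et al. (2017, 2018) place it between NP and PSPACE. We close this gap in Section 4.3, where we also discuss an NP upper bound stated by Chatterjee et al. (2020).

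The first part of our reduction adapts familiar ideas: computation by Collatz-type maps (Conway, 1972), division by counter loops (Minsky, 1967), and the merging of many local constraints into one, as in tiling reductions (Greenfeld and Tao, 2023). The main new step uses the linear holding cost to test a congruence on the square root of the stock, without an upper bound on the stock or any control states.

Section 2 defines the problem and gives the properties of optimal solutions that we need. Section 3 contains the reduction and the main theorem, and Section 4 derives its consequences. Section 5 presents the approximation scheme, and Section 6 lists open questions.

## 2 Problem definition and properties of optimal solutions

An instance of SLS consists of an integer demand $d\ge1$, a rational holding cost $h>0$ and a lower semicontinuous function $p:[0,\infty)\to[0,\infty)$ with integer breakpoints. The values of $p$ at the breakpoints are given rationals. On each interval $(b^i,b^{i+1})$, the function is the minimum of a given list of affine functions with rational coefficients. All numbers are written in binary.

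A *plan* consists of real orders $x_t$ and stocks $s_t$ with

$$s_{t-1}+x_t=d+s_t,\qquad s_0=0,\qquad x_t,s_t\ge0.$$

Its cost in period $t$ is $p(x_t)+hs_t$. Let $z_n$ be the infimum of the cost of the first $n$ periods, and let

$$z^*=\inf_{\text{plans}}\ \limsup_{n\to\infty}\ \frac1n\sum_{t=1}^n\big(p(x_t)+hs_t\big).$$

Lot-for-lot is optimal for horizon $n$ if $z_n=np(d)$. It is optimal in the long run if $z^*=p(d)$.

**Theorem 2.1** *For every $n$, the value $z_n$ is attained by an integral plan.*

**Proof.** Take any plan, draw $\vartheta$ uniformly from $[0,1)$, and replace each $s_t$ by $\lfloor s_t+\vartheta\rfloor$. Each order becomes $\lfloor x_t\rfloor$ or $\lceil x_t\rceil$, and the expected orders and stocks equal the original ones. Since $p$ is concave between consecutive integers, the expected cost does not increase. Some integral plan is therefore at least as good. As $h>0$, only finitely many integral $n$-period plans have cost below a given value. □

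Integral plans are walks from 0 in the *stock graph*. Its nodes, called *levels*, are the nonnegative integers. Whenever $s'\ge s-d$, it has an arc $(s,s')$ of cost $p(s'-s+d)+hs'$.

Throughout, a *path* repeats no node, and a *cycle* is a nonempty closed walk that repeats no node apart from its end. Any walk decomposes into cycles and a path between its ends. We often use the following bounds, valid for distinct nonnegative integers $s_1,\dots,s_n$ and an integer $C\ge1$:

$$\sum_{j=1}^n s_j\ge \frac{n(n-1)}2,\qquad\qquad \sum_{j=1}^n(s_j-C)\ge -C^2. \tag{1}$$

Let $L$ be an upper bound on $|p(j+1)-p(j)|$ over the integers $j\ge0$. Such a bound can be read off the slopes and jumps of $p$. Put $k=\lfloor 2L/h\rfloor+1$ and $U=kd$.

**Theorem 2.2** *The value $z^*$ is the minimum mean arc cost of a cycle in the stock graph. It is attained by a cycle whose levels are at most $U$.*

**Proof.** Any cycle can be reached from 0 in one period and then repeated, so its mean is at least $z^*$. Let $\bar z$ be the least mean of a cycle on $\{0,\dots,U\}$. It remains to show that $z^*\ge\bar z$.

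Consider an integral optimal plan for $n\ge k+U$ periods. Suppose that $s_t>U$ for some $t\le n-k$, and take the first such $t$. Then $x_t\ge1$ and $s_t,\dots,s_{t+k-1}\ge1$. Moving one unit from order $t$ to order $t+k$ saves $hk$ and costs at most $2L<hk$, a contradiction.

The first $n-k$ arcs thus decompose into cycles on $\{0,\dots,U\}$ and a path with at most $U$ arcs. All costs are nonnegative, so $z_n\ge(n-k-U)\bar z$. Letting $n$ grow gives $z^*\ge\bar z$. □

We call a cycle of mean $z^*$ *optimal*. Every optimal cycle contains level 0, because otherwise all its levels could be lowered by one.

Theorem 2.2 and the algorithm of Karp (1978) give $z^*$ in pseudo-polynomial time. Moreover, comparing $z^*$ or $z_n$ with a given rational $\zeta$ is in PSPACE, even for $n$ in binary. For $z^*$, guess a closed walk with at most $U+1$ arcs on $\{0,\dots,U\}$, one level at a time. For $z_n$, guess an integral plan with stocks at most $\zeta/h$ in the same way. Only a constant number of levels, a counter and the accumulated cost are stored, so the theorem of Savitch (1970) applies.

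## 3 The reduction

We first reduce polynomial-space computation to the iteration of an integer map, and then to a problem with seven congruences. We encode that problem in the cost of closed walks on the nonnegative integers. Finally, we realize those walks by a price list. Every number constructed below has polynomial length and is computable in polynomial time.

### 3.1 An integer map

For an integer $J\ge0$, define

$$f_J(X)=\begin{cases}\lfloor X/4\rfloor+J&\text{if }X\equiv3\pmod 4,\\ \lfloor X/4\rfloor&\text{otherwise.}\end{cases}$$

**Lemma 3.1** *Given $J\ge0$ and $X_0\ge1$ in binary, it is PSPACE-hard to decide whether the orbit of $X_0$ under $f_J$ reaches 0.*

**Proof.** Fix a deterministic one-tape machine that uses polynomial space, and an input. Write its configurations on a ring of $w\ge3$ cells, recording the state in the scanned cell. The content $\sigma_j^t$ of cell $j$ at time $t$ lies in a fixed alphabet $\Sigma$ and obeys a local rule

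$$\sigma_j^{t+1}=F(\sigma^t_{j-1},\sigma^t_j,\sigma^t_{j+1}).$$

We may assume that a special symbol $\top$ appears at some time $t\ge1$ exactly when the input is accepted.

*A threshold network.* Form a digraph $(V,E)$ with $V=\mathbb Z_2\times\mathbb Z_w\times\Sigma^3$. Write a triple as $\tau=(\tau_{-1},\tau_0,\tau_1)$. For $i\in\{-1,0,1\}$, draw an arc from $(\epsilon,j+i,\tau')$ to $(\epsilon+1,j,\tau)$ whenever $F(\tau')=\tau_i\ne\top$. There are no loops.

Call $(t\bmod2,\,j,\,(\sigma^t_{j-1},\sigma^t_j,\sigma^t_{j+1}))$ the *true node* of cell $j$ at time $t$. Let $A_0$ be the set of true nodes at time 0. Let $A_{t+1}$ be the set of nodes with exactly three in-neighbors in $A_t$.

By induction, $A_t$ contains only true nodes for time $t$, so no node has more than three in-neighbors in $A_t$. Cell $j$ is represented in $A_{t+1}$ exactly when cells $j-1,j,j+1$ are represented in $A_t$ and none of them holds $\top$ at time $t+1$. If $\top$ never appears, every cell is always represented. If it appears, some cell ceases to be represented, and within $w$ further steps all do. Hence the input is accepted if and only if $A_t$ is eventually empty.

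*One sequence of digits.* Number the nodes $1,\dots,|V|$. Put $Q=3|V|^3+1$ and $\pi(v)=v+Qv^2+Q^2v^3$. A sum $\pi(v_1)+\pi(v_2)+\pi(v_3)$ determines the first three power sums of $v_1,v_2,v_3$, and hence their multiset. Sums of two values then also determine their multisets. Let $\Pi=\max_v\pi(v)$, $P=3\Pi$, and

$$S=\{tP+\pi(v):t\ge0,\ v\in A_t\}.$$

Say that a pair $(j,(u,v))\in S\times E$ *hits* the position $j+P+\pi(v)-\pi(u)$. This position exceeds both $j$ and $2\Pi$. Put $\chi_i=3$ for $i\in\pi(A_0)$. For every other $i\ge0$, let $\chi_i$ be the number of pairs that hit $i$. We claim that

$$\chi_i\le3,\quad\text{with equality if and only if } i\in S. \tag{2}$$

A pair with $j=tP+\pi(v')$ hits $(t+1)P+o$, where $o=\pi(v')+\pi(v)-\pi(u)$. As $-\Pi<o<2\Pi$, the position determines both $t$ and $o$. There are two cases.

*Case a.* $o=\pi(v'')$ for some node $v''$. Then $\{v',v\}=\{u,v''\}$ as multisets. Since $u\ne v$, we have $u=v'$ and $v=v''$. The hits therefore correspond to the in-neighbors of $v''$ in $A_t$. There are at most three, with equality exactly when $v''\in A_{t+1}$.

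*Case b.* $o\notin\pi(V)$. Then the position is not in $S$, and $u\notin\{v',v\}$. Any representation $o=\pi(\bar v')+\pi(\bar v)-\pi(\bar u)$ gives $\{v',v,\bar u\}=\{\bar v',\bar v,u\}$. Hence $\bar u=u$ and $\{\bar v',\bar v\}=\{v',v\}$, so there are at most two hits.

This proves (2). Now set

$$X_0=\sum_{v\in A_0}3\cdot4^{\pi(v)},\qquad J=\sum_{(u,v)\in E}4^{P+\pi(v)-\pi(u)-1}.$$

Define $\chi^{(i)}$ like $\chi$, but counting only pairs with $j<i$, and put $X_i=\sum_{l\ge i}\chi^{(i)}_l4^{l-i}$. This is a finite sum, and it agrees with $X_0$ for $i=0$. Since $\chi^{(i)}_i=\chi_i$, (2) gives $X_i\bmod4=\chi_i$. In passing from $X_i$ to $X_{i+1}$, we drop the last base-4 digit and add $J$ exactly when $i\in S$. Thus $X_{i+1}=f_J(X_i)$.

The orbit reaches the fixed point 0 if and only if $S$ is finite, that is, if and only if the input is accepted. □

### 3.2 A timetable with seven rules

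A *timetable* consists of an integer target $T\ge1$ and *rules* $(q_e,r_e,a_e)$, which are integer triples with $0\le r_e<q_e$ and $a_e\ge1$. Rule $e$ allows a move from position $u$ to $u+a_e$ whenever $u\equiv r_e\pmod{q_e}$. A *run* is a sequence of allowed moves from 0 to $T$.

**Lemma 3.2** *It is PSPACE-hard to decide whether a timetable with seven rules has a run.*

**Proof.** Take $J$ and $X_0$ as in Lemma 3.1. The orbit stays in $[0,Y]$, where $Y=\max\{X_0,2J\}$. If it reaches 0, it does so within $Y$ iterations.

Consider three integer counters $(\xi,\eta,\varphi)$, which may be negative and start at $(X_0,0,0)$. They are changed by the following rules.

| Rule $e$ | Condition | Added vector $\Delta_e$ | Weight $\omega_e$ |
|---|---|---|---|
| 1 | $\varphi=0$ | $(-4,1,0)$ | 2 |
| 2 | $\varphi=0,\ \xi=0$ | $(0,0,1)$ | 1 |
| 3 | $\varphi=0,\ \xi=1$ | $(-1,0,1)$ | 1 |
| 4 | $\varphi=0,\ \xi=2$ | $(-2,0,1)$ | 1 |
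| 5 | $\varphi=0,\ \xi=3$ | $(-3,J,1)$ | 1 |
| 6 | $\varphi=1$ | $(1,-1,0)$ | 2 |
| 7 | $\varphi=1,\ \eta=0$ | $(0,0,-1)$ | 1 |

From $(X,0,0)$ with $0\le X\le Y$, there is exactly one legal sequence up to and including the next use of rule 7. It applies rule 1 $\lfloor X/4\rfloor$ times, one of rules 2–5, rule 6 $f_J(X)$ times, and rule 7. This *round* ends at $(f_J(X),0,0)$. Its weight is even and at most $4Y+2$, and it equals 2 when $X=0$.

A legal sequence that ends at $(0,0,0)$ consists of complete rounds, so it exists only if the orbit reaches 0. Conversely, if the orbit reaches 0, then adding rounds at 0 gives such a sequence of weight exactly $W=Y(4Y+2)$.

We now store the counters in one integer. Put $K=X_0+2W(J+4)$. The numbers $\mu_i=2K+i$, $i=1,2,3$, are pairwise coprime. Let $\mu$ be their product. Choose $\iota_i\in[0,\mu)$ congruent to 1 modulo $\mu_i$ and to 0 modulo the other two, and write $\iota=(\iota_1,\iota_2,\iota_3)$. Define

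$$H=2\mu(X_0+J+5),\qquad a_e=\omega_eH+\iota\cdot\Delta_e,\qquad T=WH-\iota_1X_0.$$

After any sequence of rules whose values $a_e$ sum to $u$, counter $i$ is congruent modulo $\mu_i$ to its initial value plus $u$. Read each test on counter $i$ modulo $\mu_i$. By the Chinese remainder theorem, the condition of rule $e$ becomes a single congruence $u\equiv r_e\pmod{q_e}$. This defines the timetable.

A legal sequence of weight $W$ that ends at $(0,0,0)$ is a run. Conversely, $a_e\ge H/2$ and $0<T\le WH$, so a run has at most $2W$ moves. The counters then stay in $[-K,K]$, where the congruences imply the original equalities. At $u=T$, every counter is congruent to 0 and hence equal to 0. □

### 3.3 Testing congruences with holding costs

A *step* is an integer triple $(\alpha,\ell,c)$ with displacement $\alpha$ and duration $\ell\ge1$. It can be taken at an integer level $s\ge0$ if $s+\alpha\ge0$. It leads to level $s+\alpha$ and costs $c+\ell s$.

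We construct steps for which the cheapest closed walks climb from 0 to $T^2$ and then drop back. Level $u^2$ represents position $u$ of the timetable. Climbing faster costs more per unit of time but shortens the time spent holding stock, so the best speed at level $y$ grows linearly with $\sqrt y$. Rule $e$ will offer only an arithmetic progression of speeds. It can then be used without loss only if $\sqrt y\equiv r_e\pmod{q_e}$.

Given a timetable with rules $e=1,\dots,7$, define

$$g_e=3a_eq_e^2,\qquad \delta_e=a_eq_e,\qquad \beta_e=2a_er_e+a_e^2,$$

$$N=2T,\qquad B=2N,\qquad G=\max_e g_e,\qquad \Theta=BG,\qquad \theta_e=\Theta(B^8+B^e),$$

$$C_1=T^2+2T^3+\max_e\,(N^2\theta_e+N\beta_e),\qquad \lambda=7C_1^3.$$

We use four steps for each rule and one further step, 29 in all.

| Step | $\alpha$ | $\ell$ | $c$ |
|---|---|---|---|
| $O_e$ | $\lambda N\theta_e+\beta_e$ | $3\lambda a_e-N$ | $c_e^O$ |
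| $D_{e,1}$ | $-\lambda(\theta_e+g_e)+\delta_e$ | 1 | $c_e^D$ |
| $D_{e,0}$ | $-\lambda\theta_e$ | 1 | 0 |
| $D_{e,-1}$ | $-\lambda(\theta_e-g_e)+\delta_e$ | 1 | 0 |
| $Z$ | $-T^2$ | $\lambda$ | $-\lambda(T^2+2T^3)$ |

Here

$$c_e^O=\lambda\Big(3a_er_e^2+6a_e^2r_e+2a_e^3-\theta_e\frac{N(N+1)}2\Big)-N\beta_e,$$

$$c_e^D=\lambda\big(Ng_e+6a_eq_e(r_e+a_e)\big)-(N-1)\delta_e.$$

We call the steps $D_{e,i}$ *descents*. Each lowers the level by at least $\lambda$ and has nonnegative cost. We call $O_e$ and $Z$ *long steps*. Each costs at least $\lambda(s-C_1)$ at level $s$. The table writes every displacement as $\lambda$ times a *coarse part*, plus a *fine part* of absolute value at most $C_1$. The coarse part of $Z$ is 0.

For $0\le k\le T$, the *block* $(e,k)$ is the sequence

$$O_e\ D_{e,1}^{\,k}\ D_{e,0}^{\,N-2k}\ D_{e,-1}^{\,k}.$$

Its duration is $3\lambda a_e$, and it can be taken at any level $y\ge0$. With $v=r_e+kq_e$, it ends at

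$$y'=y+\beta_e+2k\delta_e=y+(v+a_e)^2-v^2.$$

To find its cost, note that the displacement of the $j$th descent enters the starting levels of $N-j$ later descents. Pairing descent $j\le k$ with descent $N+1-j$, we find that the starting levels of the descents sum to

$$N(y+\beta_e)+\lambda\theta_e\frac{N(N+1)}2-\lambda g_ek(N-k)+\delta_ek(N-1).$$

Adding $c_e^O+(3\lambda a_e-N)y+kc_e^D$ gives the cost of the block:

$$\lambda\big(3a_ey+3a_ev^2+6a_e^2v+2a_e^3\big)=\lambda\Big(3a_e(y-v^2)+2\big((v+a_e)^3-v^3\big)\Big). \tag{3}$$

Let $\Phi(y)=2\lambda y^{3/2}$. For a fixed block, $y'-y$ is a positive constant. The function $y\mapsto\Phi(y')-\Phi(y)$ has the strictly decreasing derivative $3\lambda(\sqrt{y'}-\sqrt y)$, and (3) is its tangent at $y=v^2$. Therefore

$$\text{cost of the block}\ \ge\ \Phi(y')-\Phi(y),\quad\text{with equality if and only if }y=v^2. \tag{4}$$

Step $Z$ at a level $y\ge T^2$ costs $\lambda(y-T^2)-2\lambda T^3$. Since $y^{3/2}\ge(y-T^2)^{3/2}+T^3$,

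$$\text{cost of }Z\ \ge\ \Phi(y-T^2)-\Phi(y),\quad\text{with equality if and only if }y=T^2. \tag{5}$$

Given a run, replace each move from $u$ by rule $e$ with the block $(e,(u-r_e)/q_e)$, and append $Z$. We call this the *walk of the run*. It passes through the squares of the positions of the run and returns to 0. By (4) and (5), its cost is zero.

**Lemma 3.3** *Every closed walk made of these steps has nonnegative cost. Every cycle of cost zero is the walk of a run.*

**Proof.** It suffices to show that a cycle of cost at most zero is the walk of a run. The steps of a cycle start at distinct levels. If one of its long steps starts at level $y$, then (1) shows that the cycle costs at least $\lambda(y-C_1)-\lambda C_1^2$. Hence every long step starts at a level of at most $2C_1^2$.

The cycle contains a long step, because descents lower the level. Cut it into *segments*, each consisting of a long step and the descents that follow it. A segment starts and ends in $[0,2C_1^2]$. Its highest level is at most $2C_1^2+\lambda C_1$, so it has at most $3C_1^2$ descents. Its fine parts thus sum to at most $4C_1^3$ in absolute value. Since $2C_1^2+4C_1^3<\lambda$, its coarse parts sum to zero.

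In particular, no descent follows $Z$. Consider a segment that starts with $O_e$ and contains $n_{f,i}$ copies of $D_{f,i}$. Put $n_f=\sum_in_{f,i}$. Then

$$\sum_f n_f\theta_f+\sum_f(n_{f,1}-n_{f,-1})g_f=N\theta_e. \tag{6}$$

Each descent contributes at least $\Theta B^8$ to the left side, and $N\theta_e<B\Theta B^8$. Hence $\sum_fn_f<B$. The second sum in (6) is a multiple of $\Theta$ of absolute value less than $BG=\Theta$, so it vanishes. Divide (6) by $\Theta$ and compare digits in base $B$. This gives $n_e=N$ and $n_f=0$ for $f\ne e$, and then $n_{e,1}=n_{e,-1}$.

The segment is therefore a block, up to the order of its descents. That order affects the cost only through $\sum_j(N-j)\alpha_j$, where $\alpha_j$ is the $j$th displacement. This sum is minimized only by the nondecreasing order, which is the order in the block.

Now sum (4) and (5) over the segments. The potentials cancel, so the cycle has cost zero and all the inequalities are tight. Every segment other than $Z$ is a block from a level $v^2$ to $(v+a_e)^2$, with $v\equiv r_e\pmod{q_e}$. Blocks raise the level, so $Z$ occurs. It goes from $T^2$ to 0, and thus occurs only once. The blocks from 0 to $T^2$ give a run. □

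### 3.4 Removing durations

A *menu* is a finite set of integer pairs $(\alpha,c)$, called *items*. An item moves from level $s$ to $s'=s+\alpha\ge0$ in one period and costs $c+s'$.

First double $\ell$ and $c$ in each of the 29 steps. This doubles all costs and ensures that $\ell\ge2$. Let $C_2$ be the largest of the resulting values $|\alpha|$ and $|c|$, and put $M=4C_2^2$. Our menu contains the *tick* $(-M,0)$ and, for each step $(\alpha,\ell,c)$, the item

$$\Big(\alpha+(\ell-1)M,\ \ c-\ell\alpha-M\binom{\ell}{2}\Big).$$

These 29 items have positive displacements. The displacements are distinct, because the values $\alpha$ are distinct and $|\alpha|<M/2$.

The *expansion* of a step is its item followed by $\ell-1$ ticks. From level $s$, it visits the levels $s+\alpha+jM$ for $j=\ell-1,\dots,0$. It therefore has the same end level, duration and cost $c+\ell s$ as the step.

**Lemma 3.4** *Every closed walk of this 30-item menu has nonnegative cost. A cycle of cost zero exists if and only if the timetable has a run, and every such cycle is the expansion of the walk of a run.*

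**Proof.** Read closed walks cyclically, and call one *prompt* if it takes a tick whenever its level is at least $M$. Only ticks lower the level. A closed walk that is not prompt therefore takes some other item at a level of at least $M$, immediately followed by a tick. Exchanging the two is feasible, lowers one level and leaves the others unchanged. Repeated exchanges produce a prompt closed walk of strictly smaller cost. It is thus enough to consider prompt walks.

A prompt closed walk splits into *phases*. Each takes the item of a step $(\alpha,\ell,c)$ at a level $s<M$, and then ticks down to $(s+\alpha)\bmod M$. There are three cases.

- If $0\le s+\alpha<M$, the phase is the expansion of the step.
- If $s+\alpha<0$, the negative last level of the expansion is omitted, and the phase ends at a level of at least $M-C_2$.
- If $s+\alpha\ge M$, one further nonnegative level is visited, and the phase starts at a level of at least $M-C_2$.

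In every case, the phase costs at least $c+\ell s\ge s-C_2$.

Decompose the walk into closed sequences of phases with distinct starting levels. If such a sequence contains a phase of the second or third kind, then one of its phases starts at a level of at least $M-C_2$. By (1), the sequence costs at least $M-2C_2-C_2^2>0$. Otherwise, the sequence is the expansion of a cycle of steps, and Lemma 3.3 applies. This proves nonnegativity and the description of the zero-cost cycles.

Finally, a run gives a closed walk of cost zero, and all cycles in its decomposition have cost zero. □

### 3.5 The price list

Let $C$ be the largest absolute value of a number in the menu, and put

$$h=1,\qquad \Lambda=6C^2,\qquad d=400C^6,\qquad \kappa=2\Lambda d,\qquad \varepsilon=\frac1{2C+3}.$$

List the 30 items and the additional pair $(0,\varepsilon)$ as $(\alpha_i,c_i)$, with $\alpha_1<\dots<\alpha_{31}$. Define

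$$\rho_0=3\Lambda,\qquad b^i=d+\alpha_i,\qquad \rho_i=\Lambda+\frac{\Lambda d+c_i}{b^i}\qquad(i=1,\dots,31).$$

Since $|\alpha_i|,|c_i|\le C\le d/400$, we have $3\Lambda/2<\rho_i<\rho_0$. The prices decrease strictly, because

$$(\Lambda d+c_i)b^{i+1}-(\Lambda d+c_{i+1})b^i\ \ge\ \Lambda d-C-2Cb^i\ \ge\ (\Lambda-5C)d>0.$$

The amounts $\rho_ib^i=\kappa+\Lambda\alpha_i+c_i$ increase with $i$, so $p^A$ and $p^M$ agree at the breakpoints. Let $p$ be either function. Then $p(d)=\kappa+\varepsilon$.

Define $\bar p(x)=p(x)-\kappa-\Lambda(x-d)$. We claim that

$$\bar p(b^i)=c_i\ \ (i\ge1),\qquad \bar p(x)\ge2C^2\ \text{ for every other integer }x>d/2. \tag{7}$$

The first statement is immediate. For the second, $p(x)$ equals $\rho_0x$, or $\rho_ix$ with $i\ge1$ and $b^i<x$, or $\rho_jb^j$ with $b^j>x$. The corresponding values of $\bar p(x)$ are

$$\Lambda(2x-d),\qquad c_i+(\rho_i-\Lambda)(x-b^i),\qquad c_j+\Lambda(b^j-x),$$

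and each is at least $\Lambda/2-C\ge2C^2$.

A walk $s_0,\dots,s_n$ in the stock graph costs $n\kappa+R$, where

$$R=\Lambda(s_n-s_0)+\sum_{t=1}^n\big(\bar p(x_t)+s_t\big). \tag{8}$$

For a closed walk of the menu, $R$ is its cost in the menu.

**Lemma 3.5** *Consider a cycle, or a path from 0, with $n\ge1$ arcs in the stock graph. If its cost is at most $np(d)$, then $n\le2C+2$, and it is either the loop at level 0 or a zero-cost cycle of the menu.*

**Proof.** The levels $s_1,\dots,s_n$ are distinct and $s_n\ge s_0$, so at least $nd$ units are ordered. Each unit costs at least $\rho_{31}$. Since $\alpha_{31}>0$,

$$\rho_{31}d=\kappa+\frac{d\,(c_{31}-\Lambda\alpha_{31})}{d+\alpha_{31}}\ \ge\ \kappa-7C^3.$$

It follows that $\sum_{t=1}^n s_t\le8C^3n$. By (1), $n\le17C^3$, and so every level is at most $136C^6<d/2$. Every order therefore exceeds $d/2$, and (7) applies.

By (1), (7) and (8),

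$$\frac{n(n-1)}2-Cn\ \le\ R\ \le\ n\varepsilon\ <\ n.$$

Hence $n\le2C+2$ and $R<1$. If $s_n>s_0$, or if some order were not a breakpoint, the same three relations would give $R\ge2C^2-C^2\ge1$. The walk is therefore a cycle whose orders are all breakpoints.

If one order equals $d$, the cycle is a loop. Then $R=\varepsilon+s_1\le\varepsilon$, so the loop is at level 0. Otherwise, it is a cycle of the menu. Its cost $R$ is an integer below 1, and hence is zero by Lemma 3.4. □

### 3.6 Complexity

**Theorem 3.6** *The following problems for SLS are PSPACE-complete:*

*(a) deciding whether lot-for-lot is optimal in the long run;*

*(b) deciding whether lot-for-lot is optimal for a horizon $n$ given in binary;*

*(c) deciding whether $z^*\le\zeta$, and deciding whether $z_n\le\zeta$, for $\zeta$ and $n$ given in binary.*

*They remain so when $h=1$ and $p$ is an all-units discount with 31 price breaks. The same holds for a modified all-units discount with 31 price breaks.*

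**Proof.** Membership was shown in Section 2. For hardness, take a timetable from Lemma 3.2 and build the instance of Section 3.5.

Suppose that there is no run. By Lemmas 3.4 and 3.5, every cycle and every path from 0 costs at least $p(d)$ per arc. Decomposing an integral plan and using Theorem 2.1, we get $z_n=np(d)$ for every $n$. Hence $z^*=p(d)$, and the only optimal cycle is the loop at 0.

Suppose that there is a run. The same lemmas give a cycle through 0 with $n_0\le2C+2$ arcs and cost $n_0\kappa$. They also show that no cycle has a smaller mean. Thus $z^*=\kappa<p(d)$, and the optimal cycles are the zero-cost cycles of the menu. For $n=2C+2$, following this cycle once and then ordering lot-for-lot gives $z_n\le np(d)-\varepsilon$.

This proves (c), with $\zeta=\kappa$ and $\zeta=np(d)-\varepsilon$, respectively. Since PSPACE is closed under complement, it also proves (a) and (b). □

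## 4 Consequences and related models

### 4.1 Finding and describing optimal cycles

In the instances above, the order that an optimal cycle places at zero stock equals $d$ exactly when there is no run. Computing even this one order quantity is therefore PSPACE-hard.

An optimal cycle might be hard to find and yet have a short formula, built for example from floor functions and nested repetitions. The next result excludes this under a standard assumption.

**Theorem 4.1** *Suppose that every instance with an all-units discount and 31 price breaks has an optimal cycle $0=s_0,s_1,\dots,s_{n_0}=0$ for which the map $t\mapsto s_t$ is computed by a Boolean circuit of size polynomial in the input length. Then PSPACE $=\Sigma_2^p$.*

**Proof.** Given a timetable, build the instance of Section 3.5. For a circuit $\Gamma$, let

$$I=\{u\in\{0,\dots,T\}:\Gamma(6\lambda u)=u^2\}.$$

Call $\Gamma$ *valid* if $0\in I$ and every $u\in I\setminus\{T\}$ has an allowed move to an element of $I$. Validity is a coNP property, and a valid circuit implies that a run exists.

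Conversely, suppose that a run exists. Then every optimal cycle is the expansion of the walk of some run. After the doubling in Section 3.4, a block for rule $e$ lasts $6\lambda a_e$ periods. Each position $u$ of that run is thus reached in period $6\lambda u$, with stock $u^2$. Strictly inside a block, the stock is at least $\lambda>T^2$. For a circuit that describes this cycle, $I$ is therefore exactly the set of positions of the run, and the circuit is valid.

Under the hypothesis, a run exists if and only if a valid circuit of polynomial size exists. This places the PSPACE-hard problem of Lemma 3.2 in $\Sigma_2^p$. □

### 4.2 Discounted costs

**Theorem 4.2** *Let a rational discount factor $\gamma\in(0,1)$ be part of the input. For either $p^A$ or $p^M$ with 31 price breaks, it is PSPACE-hard to decide whether lot-for-lot minimizes $\sum_{t\ge1}\gamma^{t-1}(p(x_t)+hs_t)$.*

**Proof.** Use the same instance with $\gamma=1-\varepsilon^2/(\kappa+1)$. If the first $n$ periods of a plan have undiscounted cost $S_n$, its discounted cost is $(1-\gamma)\sum_{n\ge1}\gamma^{n-1}S_n$. When there is no run, lot-for-lot minimizes every $S_n$ and is therefore optimal.

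When there is a run, take the cycle with $n_0<1/\varepsilon$ arcs from the proof of Theorem 3.6. Its discounted cost is at most $n_0\kappa$. Over the same periods, lot-for-lot costs at least $n_0\gamma^{n_0}(\kappa+\varepsilon)$. This is larger, because

$$\gamma^{n_0}>1-\frac{\varepsilon}{\kappa+1}\ge\frac{\kappa}{\kappa+\varepsilon}.$$

Following the cycle once and then ordering lot-for-lot is therefore strictly better. □

### 4.3 Average-energy games

A one-player lower-bounded average-energy game consists of a digraph with integer edge weights, an initial vertex and a rational threshold. The question is whether there is an infinite walk whose partial weight sums are all nonnegative and have a long-run average, in the limsup sense, of at most the threshold.

**Theorem 4.3** *With weights and threshold in binary, this problem is PSPACE-complete, even on a fixed graph with 31 vertices.*

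**Proof.** Membership in PSPACE is due to Bouyer et al. (2018, Section 5.1). For hardness, take the menu of Section 3.4, and $C$ and $\varepsilon$ from Section 3.5. The graph has an initial hub and one vertex for each item $(\alpha,c)$. The edge from the hub to this vertex has weight $2c+2C\ge0$, and the return edge has weight $\alpha-2c-2C$. The threshold is $C$.

Feasible walks correspond to walks of the menu from 0. A menu move from $s$ to $s'$ gives two partial sums whose total is $2C+(s+s'+2c)$. Over a cycle, the terms in parentheses add up to twice the menu cost. If there is a run, repeating a zero-cost cycle through 0 therefore gives average $C$.

If there is no run, Lemmas 3.4 and 3.5 show that these terms sum to at least $2\varepsilon n$ over a cycle with $n$ moves. Over a path with $n$ moves, (1) shows that they sum to at least $n-(2C+1)^2\ge2\varepsilon n-(2C+1)^2$. Every feasible infinite walk then has average at least $C+\varepsilon$. □

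Chatterjee et al. (2020, Theorem 15) state that a closely related one-counter average problem is NP-complete. Their bounds on a witness are polynomial in the numerical value of the threshold, so we read their upper bound as a result for unary thresholds. Our thresholds are exponentially large. By Theorem 4.3, the problem above with binary thresholds is not in NP unless NP = PSPACE.

## 5 Approximation for modified all-units discounts

For $p^M$, nearly optimal cycles have few orders and can be found efficiently. The argument combines rounding of the state space, as in finite-horizon approximation schemes (van Hoesel and Wagelmans, 2001), with the standard search for a minimum-ratio cycle (Lawler, 1976).

**Theorem 5.1** *Let $p$ be a modified all-units discount with any number of price breaks, and let $\nu\ge1$ be an integer. A cyclic plan with at most $\nu$ positive orders per cycle and average cost at most $(1+1/\nu)^2z^*$ can be found in time polynomial in $\nu$ and the input length.*

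**Proof.** The function $p$ is nondecreasing and $p(x)/x$ is nonincreasing. Hence $p$ is subadditive, and $p(x')\le(1+1/\nu)p(x)$ whenever $0\le x'\le(1+1/\nu)x$.

Extend an optimal cycle periodically, and put $\eta=d/\nu$. Let $\tilde s_t$ be $(1+1/\nu)s_t$ rounded down to a multiple of $\eta$, and let $\hat s_t=\min_{j\ge0}(\tilde s_{t+j}+jd)$. Then $0\le\hat s_t\le(1+1/\nu)s_t$ and $\hat s_{t-1}=\min\{\tilde s_{t-1},\hat s_t+d\}$. The corresponding orders satisfy

$$\hat x_t=\max\{0,\ \hat s_t+d-\tilde s_{t-1}\}\le(1+1/\nu)x_t.$$

This periodic plan has average cost at most $(1+1/\nu)z^*$.

If a positive order is placed when the incoming stock is at least $d$, merge it with the order of the next period. This lowers one stock in each cycle by a multiple of $\eta$ and, by subadditivity, does not increase the cost. After finitely many such changes, positive orders occur only at incoming stocks $i\eta$ with $0\le i<\nu$.

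The plan is now a closed walk in a multigraph on $\{0,\dots,\nu-1\}$. For each integer $\ell\ge1$, this graph has an arc from $i$ to $j$ with duration $\ell$ and cost

$$\psi_{ij}(\ell)=p\big(\ell d+(j-i)\eta\big)+h\Big(\ell j\eta+d\,\frac{\ell(\ell-1)}2\Big).$$

Some cycle of the multigraph, which has at most $\nu$ arcs, therefore has a cost-to-duration ratio of at most $(1+1/\nu)z^*$.

A cycle of ratio below $\zeta$ exists exactly when the arc lengths $\min_{\ell\ge1}(\psi_{ij}(\ell)-\zeta\ell)$ admit a negative cycle. Each length is computable in polynomial time, because the expression is a convex quadratic in $\ell$ on each of the at most $2m+1$ affine pieces of $p$.

Start with lot-for-lot and bisect $[\rho_md,\,p(d)]$ until the interval is shorter than $\rho_md/\nu$. Since $z^*\ge\rho_md$, the best cycle found has ratio at most $(1+2/\nu)z^*\le(1+1/\nu)^2z^*$. It can be entered from zero stock by enlarging its first order, which does not affect the average cost. □

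## 6 Conclusion

A fixed number of time-invariant breakpoints makes lot sizing polynomial in the number of periods, but it does not make the stationary problem easy. With constant demand and an all-units discount with 31 price breaks, deciding whether lot-for-lot is optimal is PSPACE-complete, both in the long run and for a horizon written in binary. For modified all-units discounts, the same hardness holds, while the optimal average cost can be approximated by a fully polynomial scheme.

We have not tried to minimize the number 31. It would be interesting to determine the complexity for one, two or three price breaks. Another question is whether the average-cost problem has a fully polynomial approximation scheme for the unmodified all-units discount, where reducing an order can increase its cost and the rounding in Section 5 no longer applies.
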